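\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\res}{res}
\title{Directional Stationarity in Polynomially Many Steps:\\ A Dichotomy by Counting Facets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
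This paper determines when directional (d-)stationarity can be reached efficiently. We minimize $f-g$ over a convex set $C$, where the convex part $(f,C)$ is known, $g$ is an arbitrary weakly convex function given by an oracle, and both functions may be nonsmooth. Under an error bound on $(f,C)$, the query complexity of approximate d-stationarity equals, up to polynomial factors, the number of halfspaces needed to approximate the subdifferentials of the convex part. The upper bound is attained by adding one random step per iteration to any feasible method. The lower bound holds for all randomized first-order descent methods, and in our examples for all randomized first-order methods. The complexity is therefore polynomial for the $\ell_1$ norm, the cube, the simplex and the one-dimensional fused lasso. It is superpolynomial for the Euclidean and nuclear norms, the Birkhoff polytope and the fused lasso on a grid. The error bound cannot be dropped: a box with unequal sides can require $2^{\Omega(\sqrt n)}$ queries. For a finite-resolution form of d-stationarity we obtain a characterization that needs no error bound.
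\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Problem formulation}
We study
\begin{equation}\label{eq:main}
\min_{x\in C}\ h(x):=f(x)-g(x),
\end{equation}
where $C\subseteq\R^n$ is nonempty, closed and convex, $f\colon\R^n\to\R$ is convex, and $g\colon\R^n\to\R$ is weakly convex. The pair $(f,C)$, which we call the \emph{convex part}, is known. The function $g$ is a black box. A smooth loss can be absorbed into $-g$, so \eqref{eq:main} covers difference-of-convex (DC) and smooth-minus-convex programs.

A point is d-stationary if no feasible direction has a negative directional derivative. Greenstein and Hallak~\cite{GH} showed that one random trial step per iteration makes all accumulation points of any feasible method d-stationary. They identify two things that this leaves unresolved. There is no bound on the time needed to approach or certify d-stationarity. There is also no principle for choosing the sampling distribution, although the choice is decisive: in their trimmed lasso experiment, uniform directions are almost never accepted, while directions near the axes succeed.

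We show that one geometric quantity answers both questions, and that it also limits methods that are adaptive, use subgradients, and solve arbitrary convex subproblems.

\paragraph{Main contributions.}
\begin{itemize}
\item \textbf{A finite-time exploration step.} Let $\Phi(\eps)$ be the number of halfspaces needed to approximate the subdifferentials of the convex part within $\eps$. We build a sampler from $(f,C)$ alone. Under an error bound, and with any base method, the expected number of iterates that are not $\eps$-d-stationary is at most $\Phi(\eps/2)+4n$ times a polynomial factor (Theorem~\ref{thm:upper}).
\item \textbf{A matching lower bound.} Randomized first-order descent methods need nearly $\Phi/n$ queries (Theorem~\ref{thm:lower}). Hence, for well-conditioned convex parts, either a single random step has polynomial complexity or no such method does (Corollary~\ref{cor:dichotomy}).
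\item \textbf{Classification of standard models.} We estimate $\Phi$ for totally unimodular models and for sums of nuclear norms (Section~\ref{sec:inst}, Table~\ref{tab:class}).
\item \textbf{The role of conditioning.} Without the error bound, the problem can be intractable even if $\Phi\le2n$ and steepest descent directions are supplied for free (Theorem~\ref{thm:box}). At finite resolution, a single random step is optimal up to polynomial factors for every Lipschitz $f$ and every $C$ (Theorem~\ref{thm:resolution}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{The cost of $\eps$-d-stationarity for an arbitrary $g$. For polyhedral models the middle column is the number $D$ of Theorem~\ref{thm:tu}. For the last two rows it is the dependence of $\Phi$ on $\eps$.}
\label{tab:class}\smallskip
\begin{tabular}{lll}
\toprule
Convex part & Facet count & Polynomial complexity?\\
\midrule
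$\ell_1$ norm; unit cube; simplex & $2n$;\ $n$;\ $n-1$ & Yes\\
Fused lasso on a path & $n(n+1)$ & Yes\\
Fused lasso on a square grid & $2^{\Omega(n)}$ & No\\
Doubly stochastic $p\times p$ matrices & at least $(p-1)!$ & No\\
Group lasso, groups of size $q$ & $\eps^{-(q-1)/2}$ & Iff $q$ is bounded\\
Nuclear norm on $\R^{p\times q}$ & $\eps^{-(p+q-2)/2}$ & No\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Mathematical preliminaries}
Norms are Euclidean unless marked. We write $B[x,r]$ for a closed ball, $B_G:=B[0,G]$, $\sigma_K$ for the support function of $K$, and $D_C(x)$ for the cone of feasible directions. Let $F$ equal $f$ on $C$ and $+\infty$ elsewhere, and put
\[
A(x):=\partial F(x)=\partial f(x)+N_C(x),\qquad x\in C .
\]
Fix $\beta,G\ge1$ and a starting point $x^0\in C$.

\begin{assumption}[A1]
The function $g+\frac\beta2\norm\cdot^2$ is convex, $h(x^0)-\inf_Ch\le\Delta$, and $\partial g(x)\subseteq B_G$ for all $x\in C$ with $h(x)\le h(x^0)$.
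\end{assumption}
Here $\partial g(x):=\partial(g+\frac\beta2\norm\cdot^2)(x)-\beta x$. Every $\xi\in\partial g(x)$ gives the upper model
\begin{equation}\label{eq:model}
h(y)-h(x)\le f(y)-f(x)-\inner\xi{y-x}+\tfrac\beta2\norm{y-x}^2 .
\end{equation}

\begin{definition}[Approximate d-stationarity]
The slope at $x\in C$ is $s(x):=\sup\{-h'(x;d):d\in D_C(x),\ \norm d\le1\}$. The point $x$ is $\eps$-d-stationary if $s(x)\le\eps$.
\end{definition}

\begin{lemma}[Proof in Appendix~\ref{app:basic}]\label{lem:slope}
$s(x)=\max_{\xi\in\partial g(x)}\dist(\xi,A(x))$.
\end{lemma}

\begin{definition}[Facet number]\label{def:facet}
$\Phi_x(\eps)$ is the least number of closed halfspaces whose intersection $P$ satisfies
\[
A(x)\subseteq P\qquad\text{and}\qquad \dist(\xi,A(x))<\eps\ \text{ for all }\xi\in P\cap B_G .
\]
The facet number of the convex part is $\Phi(\eps):=\sup_{x\in C}\Phi_x(\eps)$.
\end{definition}

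A steep direction may run into a kink after an arbitrarily short step. To account for this, define the \emph{flat directions} at $x$ and their lengths by
\begin{align*}
L(x)&:=\{l:F(x+\alpha l)+F(x-\alpha l)=2F(x)\text{ for some }\alpha>0\},\\
\bar t(x;l)&:=\sup\{t\ge0:F\text{ is finite and affine on }[x,x+tl]\}.
\end{align*}
For the $\ell_1$ norm, $\dim L(x)$ is the number of nonzero entries of $x$.

\begin{lemma}[Proof in Appendix~\ref{app:basic}]\label{lem:flat}
$L(x)$ is a subspace. If $l\in L(x)$ and $a\in A(x)$, then $F(x+tl)=F(x)+t\inner al$ for all finite $t\in[0,\bar t(x;l)]$. If $\bar t(x;l)<\infty$, then $\dim L(x+\bar t(x;l)\,l)<\dim L(x)$.
\end{lemma}

We use two residuals, the second of which does not depend on the choice of $a\in A(x)$:
\[
\gain(x,\xi):=\max_{y\in C\cap B[x,1]}\big\{\inner\xi{y-x}-f(y)+f(x)\big\},\qquad
\res(x,\xi):=\norm{\mathrm{proj}_{L(x)}(\xi-a)} .
\]

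\begin{assumption}[A2]
There are $\rho\in(0,1]$ and $\omega\colon(0,\infty)\to(0,1]$ such that, for every $x\in C$:
\begin{enumerate}
\item[(i)] some $c\in A(x)$ with $\norm c\le G-\rho$ satisfies $B[c,\rho]\cap\aff A(x)\subseteq A(x)$;
\item[(ii)] if $\xi\in B_G$ and $\dist(\xi,A(x))\ge\tau$, then $\max\{\gain(x,\xi),\res(x,\xi)\}\ge\omega(\tau)$.
\end{enumerate}
\end{assumption}
This assumption concerns only the convex part. The error bound (ii) says that a violation of optimality shows up either along a long step or along a flat direction.

\begin{definition}[Query model]
A first-order algorithm knows $(f,C)$ and $x^0$, may be randomized, and has unlimited computation. A query at $y\in C$ returns $g(y)$ and one element of $\partial g(y)$. The algorithm \emph{finds} a point with a given property if its output lies in $C$ and has the property with probability at least $1/2$, whichever subgradients are returned. It is a \emph{descent algorithm} if its output is always $x^0$ or a point with $h<h(x^0)$.
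\end{definition}

\section{Related Work}

To our knowledge, no earlier result bounds $s(x^k)$ in polynomially many steps when the convex part is nonsmooth and $g$ is arbitrary, or identifies the convex parts for which this is possible.

\paragraph{DC programming.}
Pang, Razaviyayn and Alvarado~\cite{PRA} reach d-stationarity in the limit when $g$ is a finite maximum of smooth functions. Feng and Yuan~\cite{FY} replace their enumeration of pieces by a random perturbation, and Niu~\cite{Niu} gives a residual bound for max-structured programs. Le Thi, Huynh and Pham Dinh~\cite{LHP} give a framework in which both components may be nonsmooth. Our bounds use no representation of $g$.

\paragraph{Feasible directions and random exploration.}
Beck and Hallak~\cite{BH} observed that, for smooth-minus-convex objectives on polyhedra, it suffices to test generators of the feasible cone. This is the idea behind our use of facets. Their rates, and those of~\cite{GH2}, are stated in measures of progress along a finite set of directions. Theorem~\ref{thm:box} shows that such rates cannot in general be converted into polynomial bounds on the slope. Coordinate methods for DC programs are studied in~\cite{Yuan}. We take the augmentation template, and the way of counting nonstationary iterates, from~\cite{GH}. Charging blocked steps to a drop in dimension is familiar from Frank--Wolfe methods~\cite{LJ}, and A2(ii) is in the spirit of facial error bounds~\cite{Lou}.

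\paragraph{Lower bounds.}
For general Lipschitz functions, approximately stationary points cannot be found in bounded time~\cite{Zhang} or approached in subexponential time~\cite{KS}; see also~\cite{KPS}. Testing stationarity is hard for piecewise affine functions~\cite{TS,Ye}. These works exhibit hard functions, whereas Theorem~\ref{thm:lower} gives a bound for each prescribed convex part. Hiding a cap is a classical device in oracle convex geometry~\cite{BGK}, and the relation between polytope approximation and hitting sets appears in~\cite{Cla}. The last step of Theorem~\ref{thm:box} is a zero-chain argument as in~\cite{CDHS}.

\section{The Facet Exploration Procedure}\label{sec:alg}

Assume A2, fix $0<\eps\le G$, and set
\begin{equation}\label{eq:param}
\tau:=\frac{\eps\rho}{8G\sqrt n},\qquad \bar\omega:=\omega(\tau),\qquad t:=\frac{\bar\omega}{2\beta\sqrt n},\qquad \eta:=\frac{\beta t^2}{2(n+1)},\qquad N:=\Phi(\eps/2)+4n .
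\end{equation}
The procedure draws one point from a list of length $N$ that depends on $x$ but not on $g$. The list is built from the following directions.

\begin{lemma}[Separation with a margin; proof in Appendix~\ref{app:basic}]\label{lem:margin}
For every $x\in C$ there are at most $\Phi(\eps/2)+2n$ unit vectors $d_i$ such that every $\xi\in B_G$ with $\dist(\xi,A(x))\ge\eps$ satisfies $\inner\xi{d_i}\ge\sigma_{A(x)}(d_i)+\tau$ for some $i$.
\end{lemma}

A step along $d_i$ itself may be blocked at once. We replace it by a step that serves all the subgradients that $d_i$ detects and the flat directions miss, namely those in the compact convex set
\[
W_i:=\{\xi\in B_G:\ \inner\xi{d_i}\ge\sigma_{A(x)}(d_i)+\tau,\ \ \res(x,\xi)\le\bar\omega/2\}.
\]

\begin{algorithm}[ht]
\caption{Facet Exploration Procedure (FEP)}\label{alg:fep}
\begin{algorithmic}[1]
\Require $x\in C$.
\State For each vector $b$ of an orthonormal basis of $L(x)$, and for its negative, list $x+\min\{t,\bar t(x;b)\}\,b$.
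\State For each nonempty $W_i$, list $x+t(y_i-x)$, where
\[
y_i\in\arg\max_{y\in C\cap B[x,1]}\ \min_{\xi\in W_i}\big\{\inner\xi{y-x}-f(y)+f(x)\big\}.
\]
\State Pad the list to length $N$ with copies of $x$, and return a uniformly random entry.
\end{algorithmic}
\end{algorithm}

Candidates are compared through the merit function $\Psi(x):=h(x)+\eta\dim L(x)$.

\begin{algorithm}[ht]
\caption{A base method augmented with FEP}\label{alg:main}
\begin{algorithmic}[1]
\Require $x^0\in C$; a base oracle $\mathcal O_C$ with outputs in $C$.
\For{$k=0,1,2,\dots$}
\State $y^{k+1}\gets\mathrm{FEP}(x^k)$ and $z^{k+1}\gets\mathcal O_C(x^k)$
\State $x^{k+1}\gets$ a minimizer of $\Psi$ over $\{x^k\}\cup\{u\in\{y^{k+1},z^{k+1}\}:h(u)<h(x^k)\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Cost and base oracle]
Exploration costs one function value per iteration. The base oracle may depend on the entire past. If it is randomized, its random source is independent of the draws of FEP, and we condition on that source.
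\end{remark}

\section{Convergence Analysis}\label{sec:analysis}
\subsection{The upper bound}

\begin{theorem}[Finite-time d-stationarity]\label{thm:upper}
Let A1 and A2 hold, and run Algorithm~\ref{alg:main} with any base oracle. Then
\[
\E\,\#\{k\ge0:s(x^k)>\eps\}\ \le\ \big(\Phi(\eps/2)+4n\big)\Big(\frac{16n^2\beta\Delta}{\bar\omega^2}+n\Big).
\]
\end{theorem}

At a nonstationary point, the error bound offers two possibilities. One is a long step, and the minimax theorem shows that one such step per facet is enough. The other is a flat step, which either has full length or ends on a face of smaller dimension. Each lowers $\Psi$ by a fixed amount.

\begin{lemma}[One successful entry]\label{lem:success}
If $x\in C$, $h(x)\le h(x^0)$ and $s(x)>\eps$, then some entry $y$ of the list at $x$ satisfies $h(y)<h(x)$ and $\Psi(y)\le\Psi(x)-\eta$.
\end{lemma}

\begin{proof}
All entries are feasible, since $t\le1$. A decrease of $h$ by $\beta t^2/2=(n+1)\eta$ lowers $\Psi$ by at least $\eta$. By Lemma~\ref{lem:slope}, choose $\xi\in\partial g(x)\subseteq B_G$ with $\dist(\xi,A(x))>\eps$.

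Suppose first that $\res(x,\xi)>\bar\omega/2$. Then one of the signed basis vectors $b$ has $\inner{\xi-a}b\ge\bar\omega/(2\sqrt n)=\beta t$ for $a\in A(x)$. Let $t':=\min\{t,\bar t(x;b)\}>0$. By \eqref{eq:model} and Lemma~\ref{lem:flat},
\[
h(x+t'b)-h(x)\le-\beta tt'+\tfrac\beta2t'^2\le-\tfrac\beta2tt'<0 .
\]
If $t'=t$ we are done. Otherwise $\dim L$ drops, so $\Psi$ again falls by at least $\eta$.

Now suppose that $\res(x,\xi)\le\bar\omega/2$. By Lemma~\ref{lem:margin}, $\xi\in W_i$ for some $i$. Every $\zeta\in W_i$ has $\dist(\zeta,A(x))\ge\tau$ and $\res(x,\zeta)<\bar\omega$, so A2(ii) gives $\gain(x,\zeta)\ge\bar\omega$. The function $\inner\zeta{y-x}-f(y)+f(x)$ is continuous, affine in $\zeta$ and concave in $y$, and both domains are compact and convex. The minimax theorem therefore yields
\[
\inner\xi{y_i-x}-f(y_i)+f(x)\ \ge\ \min_{\zeta\in W_i}\gain(x,\zeta)\ \ge\ \bar\omega .
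\]
Convexity of $f$ and \eqref{eq:model} give $h(x+t(y_i-x))-h(x)\le-t\bar\omega+\beta t^2/2\le-\beta t^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Both $h(x^k)$ and $\Psi(x^k)$ are nonincreasing, and $\Psi$ can fall by at most $\Delta+n\eta$ in total. Hence at most $\Delta/\eta+n$ iterations lower $\Psi$ by $\eta$ or more. By Lemma~\ref{lem:success}, iteration $k$ does so with conditional probability at least $1/N$ whenever $s(x^k)>\eps$. Summing over $k$,
\[
\frac1N\sum_{k\ge0}\mathbb P\big(s(x^k)>\eps\big)\le\frac\Delta\eta+n .
\]
Finally, $1/\eta=8n(n+1)\beta/\bar\omega^2\le16n^2\beta/\bar\omega^2$.
\end{proof}

\begin{remark}[Certificates and rate preservation]
If a scan of the list finds no successful entry, Lemma~\ref{lem:success} certifies $s(x)\le\eps$ from $N$ function values. The selection rule also gives $h(x^k)-h(z^{k+1})\le\Psi(x^k)-\Psi(x^{k+1})+n\eta$. Therefore $\min_{k<K}\big(h(x^k)-h(z^{k+1})\big)\le\Delta/K+2n\eta$, which is the inequality behind the rate transfer in~\cite{GH}, up to the tolerance $2n\eta$.
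\end{remark}

\subsection{The lower bound and the dichotomy}
The next theorem does not use A2. Throughout, $c_0$ is an absolute constant and $T\ge2$.

\begin{theorem}[Facets are necessary]\label{thm:lower}
Let $x\in C$ satisfy $A(x)\cap B_G\ne\emptyset$, and let $0<\eps\le G$. Consider the instances with $x^0=x$ that satisfy A1 with parameters $(\beta,3G,\Delta=\eps^2/(2\beta))$. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] A first-order descent algorithm finds an $(\eps/4)$-d-stationary point of each instance in $T$ queries.
\item[(ii)] The set $A(x)\cap B_G$ contains an $n$-dimensional ball of radius $\rho>0$, and an arbitrary first-order algorithm finds an $(\eps\rho/(4G))$-d-stationary point of each instance in $T$ queries.
\end{enumerate}
Then $\Phi_x(\eps)\le c_0\,nT\log T$.
\end{theorem}

We let $g$ almost cancel the kink of $F$ at $x$, and hide one further subgradient just outside $A(x)$. A query can detect only those hidden subgradients that lie in one halfspace. The queries of a fast algorithm thus assemble into a polyhedral approximation of $A(x)$.

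\begin{lemma}[Hidden pieces; proof in Appendix~\ref{app:basic}]\label{lem:hidden}
Let $g_0+\frac\beta2\norm\cdot^2$ be convex, and let $(\ell_w)$ be a family of functions with each $\ell_w+\frac\beta2\norm\cdot^2$ affine. Put $g_w:=\max\{g_0,\ell_w\}$ and $U_w:=\{y\in C:\ell_w(y)>g_0(y)\}$. Suppose that a first-order algorithm finds a point of $U_w$ in $T$ queries to $g_w$, for every $w$. Then some set of at most $c_0nT\log T$ points of $C$ meets every $U_w$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $A:=A(x)$, $K:=A\cap B_G$, $\theta:=\eps/(4G)$ and $u:=y-x$. Choose $c\in K$, taking the center of the ball in case (ii). Let $\Xi:=\{\xi\in B_G:\dist(\xi,A)=\eps\}$. For $\xi\in\Xi$ put $\xi_\theta:=(1-\theta)\xi+\theta c$, and define
\[
g_0(y):=(1-\theta)\sigma_K(u)+\theta\inner cu-\tfrac\beta2\norm u^2,\qquad
\ell_\xi(y):=\inner{\xi_\theta}u-\tfrac\beta2\norm u^2 .
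\]
Then $U_\xi=\{y\in C:\inner\xi u>\sigma_K(u)\}$. Let $h:=f-\max\{g_0,\ell_\xi\}$ and $h_0:=f-g_0$.

\emph{The instances are admissible.} For $y\in C$ we have $f(y)-f(x)\ge\sigma_A(u)\ge\sigma_K(u)\ge\inner cu$. Also $\dist(\xi_\theta,A)\le\eps$. Hence
\[
h_0(y)-h(x)\ge\tfrac\beta2\norm u^2,\qquad h(y)-h(x)\ge-\eps\norm u+\tfrac\beta2\norm u^2 .
\]
So $h(x)-\inf_Ch\le\eps^2/(2\beta)$. Where $h(y)\le h(x)$ we have $\beta\norm u\le2\eps$, and the subgradients of $g_\xi$ have norm at most $G+2\eps\le3G$.

\emph{A correct output lies in $U_\xi$.} Since $\xi_\theta\in\partial g_\xi(x)$, Lemma~\ref{lem:slope} gives $s(x)\ge\eps-2\theta G=\eps/2$. Thus $x$ is not a correct output in either case. Let $y\in C\setminus U_\xi$ with $y\ne x$. Then $h(y)=h_0(y)>h(x)$, which excludes $y$ in case (i). In case (ii), we use that $h\le h_0$ with equality at $y$, and that $f'(y;-u)\le f(x)-f(y)\le-\sigma_K(u)$. This gives
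\[
h'(y;-u)\le h_0'(y;-u)\le-\theta\big(\sigma_K(u)-\inner cu\big)-\beta\norm u^2<-\theta\rho\norm u .
\]
So $s(y)>\eps\rho/(4G)$, and $y$ is again excluded.

\emph{From points to halfspaces.} By Lemma~\ref{lem:hidden}, at most $c_0nT\log T$ open sets of the form $\{\xi:\inner\xi{u_j}>\sigma_K(u_j)\}$ cover $\Xi$. As $\Xi$ is compact, for some $\kappa>0$ it is covered by the sets $\{\xi\in B_G:\inner\xi{u_j}\ge\sigma_K(u_j)+\kappa\}$. Each of these is compact, convex and disjoint from $A$, so it misses some closed halfspace containing $A$. The intersection $P$ of these halfspaces misses $\Xi$. If $P\cap B_G$ had a point at distance at least $\eps$ from $A$, the segment joining it to $c$ would meet $\Xi$ inside $P$. Hence $P$ is admissible in Definition~\ref{def:facet}.
\end{proof}

Call a family of convex parts \emph{well conditioned} if there is a polynomial $\pi$ such that, for each member and each $G\ge\pi(n)$, A2 holds with $1/\rho\le\pi(n)$ and $1/\omega(\tau)\le\pi(n+G+1/\tau)$. Below, ``polynomial'' means polynomial in $n,\beta,G,\Delta$ and $1/\eps$.

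\begin{corollary}[Dichotomy]\label{cor:dichotomy}
For a well-conditioned family, the following are equivalent.
\begin{enumerate}
\item[(a)] The facet number $\Phi(\eps)$ is polynomially bounded.
\item[(b)] On all instances satisfying A1, and with every base oracle, Algorithm~\ref{alg:main} has polynomially many iterates that are not $\eps$-d-stationary, in expectation.
\item[(c)] Some first-order descent algorithm finds an $\eps$-d-stationary point of every such instance in polynomially many queries.
\end{enumerate}
\end{corollary}

\begin{proof}
Both $\Phi$ and the class of instances grow with $G$, so we take $G\ge\pi(n)$ throughout. Theorem~\ref{thm:upper} gives (a)$\Rightarrow$(b). For (b)$\Rightarrow$(c), take $\mathcal O_C(x)=x$, run for twice the bound in (b), and output a uniformly random iterate. Theorem~\ref{thm:lower}(i), applied at every $x$ with $\beta=1$, gives (c)$\Rightarrow$(a).
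\end{proof}

\section{Instantiations}\label{sec:inst}
The lower bounds in this section use Theorem~\ref{thm:lower}(ii), so they hold without the descent requirement.

\subsection{The $\ell_1$ norm and the trimmed lasso}
Let $f=\lambda\norm\cdot_1$ with $\lambda>0$, and $C=\R^n$. Here a simpler list gives a better bound. Set $t:=\eps/(\beta\sqrt n)$ and $\eta:=\beta t^2/4$. List the $2n$ points $x\pm te_i$, stopping the step at zero if a nonzero $x_i$ would change sign.

\begin{proposition}[Axis sampling]\label{prop:l1}
With this list, A1, and any base oracle, Algorithm~\ref{alg:main} satisfies
\[
\E\,\#\{k:s(x^k)>\eps\}\le8n^2\beta\Delta/\eps^2+2n^2 .
\]
\end{proposition}

\begin{proof}
The set $A(x)$ is a product of intervals. If $s(x)>\eps$, Lemma~\ref{lem:slope} gives $\xi\in\partial g(x)$ and $e=\pm e_i$ with $\inner\xi e-f'(x;e)>\eps/\sqrt n=\beta t$. The function $f$ is affine along the listed step in direction $e$, so $h$ strictly decreases by \eqref{eq:model}. A stopped step removes a nonzero entry. A full step lowers $h$ by at least $2\eta$ and creates at most one nonzero entry. In both cases $\Psi$ falls by at least $\eta$, and the proof of Theorem~\ref{thm:upper} gives the bound $2n(\Delta/\eta+n)$.
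\end{proof}

\begin{remark}[Sphere sampling]
The trimmed lasso $\frac12\norm{Mx-b}^2+\lambda(\norm x_1-\mathrm{top}_k(x))$, where $\mathrm{top}_k$ sums the $k$ largest magnitudes, is covered with $\beta=\max\{1,\norm M_{\rm op}^2\}$. Uniform directions can be exponentially slower. Take $M=I$, $b=e_1/2$ and $\lambda=1$. Then $s(0)\ge1/2$, but $h(y)<h(0)$ forces $\norm y_1\le2\sqrt k\norm y$. The fraction of such directions is at most the volume of the $\ell_1$ ball of radius $2\sqrt k$ divided by that of the Euclidean unit ball. This ratio is at most $\frac{(4\sqrt k)^n/n!}{(2/\sqrt n)^n}\le(4e^2k/n)^{n/2}$. This is a provable form of the gap observed in~\cite{GH}.
\end{remark}

\subsection{Totally unimodular models}
Let $F(x)=\sum_{i=1}^m\varphi_i(\inner{a_i}x)$, where the $a_i$ are the rows of a totally unimodular matrix of rank $n$. Each $\varphi_i\colon\R\to\R\cup\{+\infty\}$ is closed, convex and piecewise linear, with integer slopes in $[-\Lambda,\Lambda]$. It has at least one breakpoint, and all its breakpoints are integers. Endpoints of the domain count as breakpoints. Let $D$ be the largest number of facets of a polyhedron $A(x)$, $x\in C$.

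\begin{theorem}[Proof in Appendix~\ref{app:tu}]\label{thm:tu}
Let $G\ge m\sqrt n(\Lambda+1)+1$. Then A2 holds with $\rho=1/(2\sqrt n)$ and $\omega(\tau)=\min\{1,\tau/(6n^3)\}$, and $\Phi(\eps)\le D+2n$ for all $\eps$. Conversely, a first-order algorithm that finds a $1/(32nG)$-d-stationary point in $T$ queries on all instances with parameters $(\beta,3G,\Delta=1)$ satisfies $c_0nT\log T\ge D$.
\end{theorem}

Thus the complexity is $D$, up to polynomial factors. If $f=0$ and $C$ is a polytope, $D$ is the largest number of edges at a vertex. This is $n$ for the cube and $n-1$ for the simplex. For doubly stochastic matrices it is at least $(p-1)!$, since every $p$-cycle is adjacent to the identity~\cite{BR}.

For the fused lasso $F(x)=\norm x_1+\sum_{i\sim j}|x_i-x_j|$ on a graph, the facets of $A(0)$ correspond to the rays of the arrangement of hyperplanes $x_i=0$ and $x_i=x_j$, $i\sim j$. These rays are spanned by $\pm\mathbf 1_S$ with $S$ nonempty and connected. So $D$ is twice the number of nonempty connected vertex sets. On a path, $D=n(n+1)$. On a $k\times k$ grid, every set containing the first row and the odd columns is connected, so $D\ge2^{(k-1)\lfloor k/2\rfloor}$.

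\subsection{Group lasso and nuclear norms}
Let $f(X)=\sum_{j=1}^m\norm{X_j}_*$ with $X_j\in\R^{p\times q}$, $p\le q$, and let $C=\R^n$, $n=mpq$. The case $p=1$ is the group lasso.

\begin{theorem}[Proof in Appendix~\ref{app:nuc}]\label{thm:nuc}
Let $G\ge\sqrt{mp}+1$. Then A2 holds with $\rho=1$ and $\omega(\tau)=\min\{1,\tau^2/(16mp)\}$. With $\nu:=(p+q-2)/2$ and $\eps\le1/32$,
\[
(32\eps)^{-\nu}\ \le\ \Phi_0(\eps)\ \le\ \Phi(\eps)\ \le\ 6n\,\big(36\sqrt{mp}/\eps\big)^{\nu}.
\]
\end{theorem}

Since $A(0)$ contains the unit ball, Theorem~\ref{thm:lower}(ii) applies at $0$. The complexity is polynomial exactly when the block size is bounded, whatever the number of blocks.

\section{Beyond the Error Bound}\label{sec:beyond}
\subsection{Conditioning is a second obstruction}
On a box, d-stationarity can be tested along the coordinate directions. Reaching it can nevertheless be hard.

\begin{theorem}[A hard box; proof in Appendix~\ref{app:beyond}]\label{thm:box}
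Let $J\ge1$, $m:=16(J+2)$, $n:=(J+1)m$, $f:=0$ and $C:=\prod_{j=0}^J[0,7^{j-J}]^m$. Consider a randomized algorithm that makes at most $2^J$ queries in $C$, receives $g(y)$ and the whole set $\partial g(y)$ at each, and outputs a point of $C$. There is a convex, piecewise affine, $224\sqrt n$-Lipschitz function $g$, with $0\le g\le7m$ on $C$, for which the following holds. With probability at least $3/4$, the output is at distance more than $1$ from every $x\in C$ with $s(x)<1$.
\end{theorem}

For this box $\Phi\le2n$. A coordinatewise check gives A2 with $\rho=1$ and $\omega(\tau)=\min\{1,7^{-J}\tau/\sqrt n\}$. Since $2^J\ge(7^J)^{1/3}$, the power of $1/\bar\omega$ in Theorem~\ref{thm:upper} cannot be replaced by a polylogarithm, for any algorithm.

\subsection{Arbitrary convex parts at finite resolution}
Call $x\in C$ \emph{$(\delta,\eps)$-d-stationary} if $h(y)\ge h(x)-\delta\eps$ for all $y\in C\cap B[x,\delta]$. Minimizing $h+2\eps\norm{\cdot-x}$ over this set shows that such an $x$ is within $\delta/2$ of a $2\eps$-d-stationary point.

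The relevant quantity now counts the vertices needed to approximate a patch of the epigraph. Let $\mathcal V_x(\delta,\alpha)$ be the least size of a set $Y\subseteq C$ such that every $y\in C\cap B[x,\delta]$ admits a probability vector $\mu$ on $Y$ with
\[
\sum_{u\in Y}\mu_u\Big(f(u)+\tfrac\beta2\norm{u-y}^2\Big)+G\Big\|\sum_{u\in Y}\mu_uu-y\Big\|\le f(y)+\alpha .
\]
Put $\mathcal V:=\sup_x\mathcal V_x$.

\begin{theorem}[Proof in Appendix~\ref{app:beyond}]\label{thm:resolution}
Let $f$ be $G$-Lipschitz, let $C$ be any nonempty closed convex set, and let $\delta\eps\le G^2/\beta$.
\begin{enumerate}
\item[(i)] Draw $y^{k+1}$ uniformly from a set attaining $\mathcal V_{x^k}(\delta,\delta\eps/2)$, and let $x^{k+1}$ minimize $h$ over $\{x^k,y^{k+1},\mathcal O_C(x^k)\}$. Under A1, the expected number of iterates that are not $(\delta,\eps)$-d-stationary is at most $\frac{2\Delta}{\delta\eps}\mathcal V(\delta,\delta\eps/2)$.
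\item[(ii)] If a first-order descent algorithm finds a $(\delta,\eps)$-d-stationary point in $T$ queries on all instances with parameters $(\beta,6G,\Delta=4G^2/\beta)$, then $c_0nT\log T\ge\mathcal V(\delta,2\delta\eps)$.
\end{enumerate}
\end{theorem}

\section{Conclusions and Limitations}
\paragraph{Conclusions.}
For well-conditioned convex parts, the cost of d-stationarity is governed by the number of facets of their subdifferentials. Those facets also tell the exploration step where to sample. Subgradients, adaptivity and convex subproblems can then improve on a single random step by polynomial factors only.

\paragraph{Limitations.}
The bounds count queries. The approximating polyhedra are explicit in the examples of Table~\ref{tab:class}, but we give no efficient way to compute a smallest one in general. The upper and lower bounds differ by polynomial factors and by the stated changes in $\eps$ and $G$. The lower bounds concern a black-box $g$, and a particular $g$ may be easier. Assumption A2 can fail where curved faces meet, and then only Theorem~\ref{thm:resolution} supplies an upper bound. We report no experiments.

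\appendix
\section{Proofs for Sections~\ref{sec:intro}, \ref{sec:alg} and~\ref{sec:analysis}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
We have $-h'(x;d)=\max_{\xi\in\partial g(x)}\min_{a\in\partial f(x)}\inner{\xi-a}d$. By continuity, $d$ may range over the unit ball of the tangent cone. For fixed $\xi$, exchange the maximum over $d$ with the minimum over $a$. The maximum of $\inner{\xi-a}d$ over these $d$ is $\dist(\xi-a,N_C(x))$, and minimizing over $a$ gives $\dist(\xi,A(x))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
The function $l\mapsto F(x+l)+F(x-l)-2F(x)$ is nonnegative, even and convex. Its zero set is therefore symmetric and convex, and the cone $L(x)$ that it generates is a subspace. For $l\in L(x)$, the subgradient inequalities at $x\pm\alpha l$ add up to an equality, so both are equalities. This proves the formula, which extends to a finite endpoint because $f$ is continuous and $C$ is closed.

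Let $y:=x+\bar t(x;l)l$. For small $\alpha>0$, $F$ is affine on $[x',y]$ with $x':=x-\alpha l$. Write $x=\lambda y+(1-\lambda)x'$ with $0<\lambda<1$. If $F(y+v)+F(y-v)=2F(y)$, convexity gives
\[
F(x+\lambda v)+F(x-\lambda v)\le2\lambda F(y)+2(1-\lambda)F(x')=2F(x).
\]
Hence $L(y)\subseteq L(x)$. Maximality of $\bar t(x;l)$ gives $l\notin L(y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Write $A:=A(x)$ and $\aff A=c+E$, with $c$ as in A2(i). Put $\theta:=\eps/(8G)$, so that $\tau=\theta\rho/\sqrt n$. Let $P$ attain $\Phi_x(\eps/2)$. Within $\aff A$, the set $P$ is described by at most $\Phi_x(\eps/2)$ inequalities with unit normals in $E$. Take these normals, together with an orthonormal basis of $E^\perp$ and its negatives.

Let $\xi\in B_G$ have $\dist(\xi,A)\ge\eps$, and write $\xi-c=v+w$ with $v\in E$ and $w\in E^\perp$. If $\norm w\ge\theta\rho$, one of the signed basis vectors has margin at least $\tau$. Otherwise set
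\[
\xi':=c+(1-\theta)v=\theta c+(1-\theta)\xi-(1-\theta)w\in\aff A .
\]
Then $\norm{\xi'}\le\theta(G-\rho)+(1-\theta)G+\theta\rho=G$ and $\norm{\xi-\xi'}\le2\theta G+\theta\rho<\eps/2$. Hence $\xi'\notin P$, and one of the normals $d\in E$ has $\inner{\xi'}d>\sigma_A(d)$. With $b:=\sigma_A(d)-\inner cd\ge\rho$, this says $(1-\theta)\inner vd>b$. Therefore $\inner\xi d-\sigma_A(d)=\inner vd-b>\theta b\ge\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
At a point $y\in C\setminus U_w$ we have $g_w(y)=g_0(y)$ and $\partial g_0(y)\subseteq\partial g_w(y)$. Let the oracle return the least-norm element of $\partial g_0(y)$ there. Run the algorithm on $g_0$ with this rule, stop it after $T$ queries, and record its queries and output as $T+1$ points, padding with $x^0$ if needed.

With the same random source, the run on $g_w$ agrees with this run until a query lies in $U_w$. So one of the $T+1$ points lies in $U_w$ with probability at least $1/2$. If $\mu$ is the law of a uniformly chosen one of them, then $\mu(U_w)\ge p:=1/(2T+2)$ for every $w$.

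Under the map $y\mapsto(y,\,g_0(y)+\frac\beta2\norm y^2)$ on $C$, each $U_w$ is the preimage of an open halfspace of $\R^{n+1}$. The $\eps$-net theorem~\cite{HW,BEHW} states that, for every probability measure on $\R^{n+1}$ and $p\le1/2$, an independent sample of size $O(\frac np\log\frac1p)$ meets, with positive probability, all open halfspaces of measure at least $p$. Apply it to the image of $\mu$.
\end{proof}

\section{Proofs for Section~\ref{sec:inst}: totally unimodular models}\label{app:tu}

\begin{proof}[Proof of Theorem~\ref{thm:tu}]
We use two facts about totally unimodular matrices~\cite[Chapter~19]{Sch}. Inverses of nonsingular square submatrices have entries in $\{0,\pm1\}$. Polytopes defined by integer lower and upper bounds on the $\inner{a_i}z$ have integer vertices. Note also that $\norm{a_i}\le\sqrt n$.

Fix $x\in C$. Let $t_i:=\inner{a_i}x$ and $S_i:=\partial\varphi_i(t_i)$, and let $I$ be the set of $i$ for which $t_i$ is a breakpoint. Then
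\[
A(x)=\sum_iS_ia_i,\qquad L(x)=\{l:\inner{a_i}l=0\text{ for }i\in I\}.
\]
For $i\notin I$ write $S_i=\{c_i\}$. For $i\in I$ the interval $S_i$ has length at least $1$, so we can choose $c_i$ with $[c_i-\frac12,c_i+\frac12]\subseteq S_i$ and $|c_i|\le\Lambda+1$.

\emph{Condition A2(i).} By the first fact, a vector $v$ in the span of some rows is a combination of them with coefficients of magnitude at most $\norm v_1\le\sqrt n\norm v$. This has the following consequence.
\begin{itemize}
\item[($*$)] Let $\lambda_i\in S_i$ for all $i$, and $[\lambda_i-\vartheta,\lambda_i+\vartheta]\subseteq S_i$ for a set of rows spanning a subspace $E$. Then $\sum_i\lambda_ia_i+v\in A(x)$ for all $v\in E$ with $\norm v\le\vartheta/\sqrt n$.
\end{itemize}
Taking $c=\sum_ic_ia_i$, which has norm at most $G-1$, proves A2(i) with $\rho=1/(2\sqrt n)$.

\emph{Condition A2(ii).} Consider the polytope
\[
Q:=\{z:\inner{a_i}z=t_i\ (i\in I),\quad \lceil t_i\rceil-1\le\inner{a_i}z\le\lfloor t_i\rfloor+1\ (i\notin I)\}.
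\]
For $i\notin I$, the function $\varphi_i$ is finite and affine on the displayed interval, and $x$ satisfies both inequalities strictly. Let $z$ be the average of $\dim Q+1$ affinely independent vertices of $Q$. The slacks of one inequality at these vertices are nonnegative integers. They are not all zero, since the slack at $x$ is positive. So every slack at $z$ is at least $1/(n+1)$. Moreover $z-x\in L(x)$ and $|\inner{a_i}{z-x}|\le1$ for all $i$, so the first fact gives $\norm{z-x}\le n^{3/2}$.

Let $\dist(\xi,A(x))\ge\tau$, and choose a unit vector $d$ with $\inner\xi d-\sigma_{A(x)}(d)\ge\tau$. Put $\kappa:=1/(2n^{3/2})$ and $y:=z+\kappa d$. Since $|\inner{a_i}{\kappa d}|\le1/(2n)\le1/(n+1)$, the step from $z$ to $y$ crosses no breakpoint. Hence $F(y)-F(x)=\inner a{z-x}+\kappa\sigma_{A(x)}(d)$ for $a\in A(x)$, and
\[
\inner\xi{y-x}-F(y)+F(x)\ge\kappa\tau-n^{3/2}\res(x,\xi).
\]
As $\norm{y-x}\le1/\kappa$, the point $x+\kappa(y-x)$ and convexity give $\gain(x,\xi)\ge\kappa^2\tau-\frac12\res(x,\xi)$. The larger of the two residuals is therefore at least $\frac23\kappa^2\tau=\tau/(6n^3)$.

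\emph{The facet number.} Taking $P=A(x)$ gives $\Phi\le D+2n$.

We next show that $D$ is attained where $A(x)$ is full-dimensional. If $0\ne l\in L(x)$, the line $x+\R l$ crosses a breakpoint, so we may assume $\bar t(x;l)<\infty$. Let $y$ be the endpoint. By Lemma~\ref{lem:flat},
\[
A(x)=\{a\in A(y):\inner a{x-y}=F(x)-F(y)\}.
\]
This is a face of $A(y)$, so it has no more facets than $A(y)$. Repeating, we find $x$ with $L(x)=\{0\}$ such that $A(x)$ has $D$ facets. The rows in $I$ then span $\R^n$.

Let $d_1,\dots,d_D$ be the outer unit normals of these facets. For each $j$, the rows in $I$ orthogonal to $d_j$ span $d_j^\perp$. Define a point $c^j$ of facet $j$ from $\sum_ic_ia_i$ by replacing $c_i$, for each $i\in I$ with $\inner{a_i}{d_j}\ne0$, by the endpoint of $S_i$ that maximizes the product with $\inner{a_i}{d_j}$. Then $\norm{c^j}\le G-1$.

For $j\ne k$, the coefficients of $(c^j+c^k)/2$ have slack at least $1/4$ on all rows in $I$ orthogonal to $d_j$ or to $d_k$. These rows span $\R^n$ unless $d_k=-d_j$. In that case the remaining coefficients in $I$ are midpoints of their intervals and have slack at least $1/2$. By ($*$), $A(x)$ contains the ball of radius $\eps_0:=1/(4\sqrt n)$ around $(c^j+c^k)/2$.

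The points $c^j+\eps_0d_j$ lie in $B_G$ at distance $\eps_0$ from $A(x)$, and their pairwise midpoints lie in $A(x)$. A halfspace containing $A(x)$ thus excludes at most one of them, so $\Phi_x(\eps_0)\ge D$. Theorem~\ref{thm:lower}(ii) completes the proof, since $\eps_0\rho/(4G)=1/(32nG)$.
\end{proof}

\section{Proofs for Section~\ref{sec:inst}: nuclear norms}\label{app:nuc}

\begin{proof}[Proof of Theorem~\ref{thm:nuc}]
If a block has compact singular value decomposition $U\Sigma V^\top$, its subdifferential is
\[
\{UV^\top+W:\ U^\top W=0,\ WV=0,\ \norm W_{\rm op}\le1\}.
\]
The set $A(X)$ is the product of these sets. Taking $W=0$ in every block gives A2(i) with $\rho=1$.

\emph{Condition A2(ii).} Suppose that both residuals at $(X,\xi)$ are less than $w:=\omega(\tau)$, and fix a block $\xi_j$. Adding a unit rank-one matrix to $X_j$ raises $f$ by at most $1$, so $\norm{\xi_j}_{\rm op}\le1+w$. Each singular pair of $X_j$ gives a unit flat direction $u_iv_i^\top$, so $u_i^\top\xi_jv_i\ge1-w$. Thus $Z:=\xi_j/(1+w)$ has $\norm Z_{\rm op}\le1$ and $u_i^\top Zv_i\ge1-2w$. It follows that $\norm{Zv_i-u_i}^2\le4w$ and $\norm{Z^\top u_i-v_i}^2\le4w$.

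The subgradient $UV^\top+(I-UU^\top)Z(I-VV^\top)$ differs from $Z$ by
\[
(ZV-U)V^\top+U(U^\top Z-V^\top)(I-VV^\top).
\]
The two terms are orthogonal, so this difference has Frobenius norm at most $\sqrt{8pw}$. Also $\norm{\xi_j-Z}\le w\sqrt p$. Combining the blocks gives $\dist(\xi,A(X))<4\sqrt{mpw}\le\tau$.

\emph{Upper bound on $\Phi$.} Put $\kappa:=\eps/(8\sqrt{mp})$ and $r:=\sqrt{2\kappa}\le1$. A volume comparison in a spherical shell gives an $r$-net of $S^{k-1}$ with at most $2k(3/r)^{k-1}$ points. In each block take such nets in the orthogonal complements of $U$ and $V$. Define $P$ by the equations of $\aff A(X)$ and the inequalities $u^\top Wv\le1$ for all pairs of net points.

Every unit vector has inner product at least $1-\kappa$ with some net point. On $P$ we therefore have $\norm W_{\rm op}\le(1-\kappa)^{-2}\le1+4\kappa$, and the distance to $A(X)$ is at most $4\kappa\sqrt{mp}<\eps$. The number of halfspaces is at most $2n+4n(9/r^2)^\nu\le6n(36\sqrt{mp}/\eps)^\nu$.

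\emph{Lower bound on $\Phi_0$.} The ball of radius $1/2$ in $\R^{k-1}$ contains a $\sqrt{8\eps}$-separated set of size at least $(32\eps)^{-(k-1)/2}$. Lifted to the upper hemisphere of $S^{k-1}$, its points have pairwise inner products in $[0,1-4\eps]$. Do this for $k=p$ and $k=q$, and place the matrices $(1+\eps)uv^\top$ in the first block. They lie in $B_G$ at distance $\eps$ from $A(0)$. For distinct pairs,
\[
\norm{uv^\top+u'v'^\top}_{\rm op}\le\sqrt{(1+\inner u{u'})(1+\inner v{v'})}\le2\sqrt{1-2\eps}\le\frac2{1+\eps}.
\]
So all pairwise midpoints lie in $A(0)$, and each of these matrices requires its own halfspace.
\end{proof}

\section{Proofs for Section~\ref{sec:beyond}}\label{app:beyond}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Write block $j$ of $x$ as $7^{j-J}u_j$ with $u_j\in[0,1]^m$. A \emph{key} is a uniformly random $p\in\{0,1\}^m$ attached to one block, and all keys are independent. The affine function
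\[
H(u,p):=\frac1m\sum_{i=1}^m\big(p_i(1-u_i)+(1-p_i)u_i\big)
\]
equals $\norm{u-p}_1/m$ on the cube.

\emph{Construction.} We define random convex functions $\psi_j(u_0,\dots,u_j)$ with values in $[0,7^j]$ on the cube, each with a \emph{final key} in block $j$. Let $\psi_0:=1-H(u_0,e)$, with final key $e$. For $j\ge1$, take two independent copies $\psi',\psi''$ of $\psi_{j-1}$, with final keys $e',e''$, and two new keys $p,e$ in block $j$. With $R:=7^{j-1}$, let $\psi_j:=\max\{T_1,T_2,T_3,T_4\}$, where
\begin{align*}
T_1&:=\psi', & T_2&:=3R-R\,H(u_j,p)-32R\,H(u_{j-1},e'),\\
T_3&:=4R+\psi''-32R\,H(u_j,p), & T_4&:=7R-R\,H(u_j,e)-32R\,H(u_{j-1},e'').
\end{align*}
Its final key is $e$. Set $g:=7^{1-J}m\,\psi_J$.

Expanding the recursion writes $g$ as a maximum of affine \emph{pieces}. A piece is obtained by choosing $T_1$ or $T_3$ at successive levels, and ending with $T_2$, $T_4$ or a copy of $\psi_0$. Each block occurs in at most one $H$-term of a piece. In the variables $x$, the nonzero coefficients of a piece therefore have magnitude $1$, $7$, $32$ or $224$. This gives the Lipschitz bound.

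\emph{Location of the stationary points.} Call $x$ \emph{settled} for one of these functions if every piece active at $x$ attains its maximum over the box at $x$. If $s(x)<1$, then $x$ is settled for $g$, since otherwise $g$ would increase at rate at least $1$ along a feasible coordinate direction. We claim that a point settled for $\psi_j$ has $u_j=e$. This is clear for $j=0$. For $j\ge1$, consider a term attaining the maximum.
\begin{itemize}
\item If it is $T_1$, the point is settled for $\psi'$. Then $u_{j-1}=e'$ and $T_2\ge2R>T_1$, a contradiction.
\item If it is $T_2$, then $u_j=p$ and $T_3\ge4R>T_2$, a contradiction.
\item If it is $T_3$, the point is settled for $\psi''$, which does not involve $u_j$. Then $u_{j-1}=e''$ and $T_4\ge6R>T_3$, a contradiction.
\end{itemize}
So the term is $T_4$, and $u_j=e$.

\emph{Keys are revealed one at a time.} Order the keys of $\psi_j$ recursively: those of $\psi'$, then $p$, then those of $\psi''$, then $e$. The function $g$ has $M:=3\cdot2^J-2\ge2^J+1$ keys. Let the \emph{index} of a piece be the position of its latest key. Call a point \emph{far} from a key if the corresponding $H$ is at least $1/4$.

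A piece of index $k+1\ge2$ passes through a term in which key $k$ has the factor $32R$. If the piece ends in $T_2$ or $T_4$, that key is $e'$ or $e''$. If it ends in a copy of $\psi_0$, that key is the $p$ of the last $T_3$ chosen. At a point of $C$ far from key $k$, this term is at most $7R-8R<0\le T_1$, so the piece is strictly inactive. Let $g_i$ be the maximum of the pieces of index at most $i$, which depends only on the first $i$ keys. Then $g=g_i$ near every point of $C$ that is far from all keys in positions $i,\dots,M$.

\emph{The query bound.} Pad to exactly $2^J$ queries, and count the output as point number $2^J+1\le M$. In an auxiliary run, answer query $i$ using $g_i$. Its $i$th point is then independent of the keys in positions $i,\dots,M$. By Hoeffding's inequality, it fails to be far from a given one of them with probability at most $\exp(-m/8)$. The probability of any such failure is at most
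\[
M^2\exp(-m/8)\le9\cdot4^J\exp(-2J-4)<1/4 .
\]
Outside this event, the true and auxiliary runs agree by induction, and the output is far from the final key. Block $J$ has unit sides, so the output is at distance at least $\sqrt m/4>1$ from every settled point. Averaging over the keys yields a fixed $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resolution}]
Write $G\norm v=\max_{\xi\in B_G}\inner{-\xi}v$ and apply the minimax theorem. A finite set $Y$ is then admissible for $\mathcal V_x(\delta,\alpha)$ if and only if, for all $y\in C\cap B[x,\delta]$ and $\xi\in B_G$, some $u\in Y$ satisfies
\begin{equation}\label{eq:cap}
f(u)-\inner\xi{u-y}+\tfrac\beta2\norm{u-y}^2\le f(y)+\alpha .
\end{equation}

(i) If $x^k$ is not $(\delta,\eps)$-d-stationary, choose $y\in C\cap B[x^k,\delta]$ with $h(y)<h(x^k)-\delta\eps$, and $\xi\in\partial g(y)\subseteq B_G$. By \eqref{eq:cap} and \eqref{eq:model}, some $u\in Y$ has $h(u)\le h(y)+\delta\eps/2<h(x^k)-\delta\eps/2$. It is drawn with probability at least $1/\mathcal V(\delta,\delta\eps/2)$, and at most $2\Delta/(\delta\eps)$ such decreases can occur. Sum over $k$ as in Theorem~\ref{thm:upper}.

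(ii) Fix $x^0=x\in C$ and take $g_0:=f$. For $w=(y,\xi)\in(C\cap B[x,\delta])\times B_G$, let
\[
\ell_w(u):=f(y)+2\delta\eps+\inner\xi{u-y}-\tfrac\beta2\norm{u-y}^2,
\]
so that $h=\min\{0,f-\ell_w\}$. With $r:=\norm{u-y}$, we have $\ell_w(u)-f(u)\le2G^2/\beta+2Gr-\beta r^2/2$. Hence $h\ge-4G^2/\beta$, and $\beta r\le5G$ wherever $\ell_w$ is active. The instance thus satisfies A1 with the stated parameters.

If $h(x)<0$, the output of a descent algorithm has $h<0$. If $h(x)=0$, then $x$ is not $(\delta,\eps)$-d-stationary, because $h(y)=-2\delta\eps$, so a correct output again has $h<0$. In both cases a correct output lies in $U_w$. Lemma~\ref{lem:hidden} gives at most $c_0nT\log T$ feasible points that meet every $U_w$, and these satisfy \eqref{eq:cap} with $\alpha=2\delta\eps$. Taking the supremum over $x$ completes the proof.
\end{proof}

\end{document}
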